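# Dimensionality Reductions That Preserve the Intrinsic Volumes of All Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen and Zouzias showed that $n$ points in Euclidean space can be projected onto $O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$ dimensions so that every subset of at most $k$ points keeps its volume, up to a factor of $1\pm\varepsilon$ per dimension. A larger subset also has a $j$-dimensional size, namely the $j$-th intrinsic volume of its convex hull. We ask whether these sizes survive the projection, and show that they do. The same number of dimensions preserves the first $k$ intrinsic volumes of all $2^n$ subsets, and even the mixed volumes of all polytopes whose edges are parallel to differences of the points. After correcting for an explicit bias, $k+O(\varepsilon^{-2}\log n)$ dimensions suffice. The result is not a formal consequence of the one for simplices: a map can preserve all simplices within $1+O(\delta)$ per dimension and still distort the convex hull by $1+\sqrt\delta$ per dimension.

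## 1 Introduction

The Johnson–Lindenstrauss lemma [7] says that the distances among $n$ points of Euclidean space can be reproduced, within a factor of $1\pm\varepsilon$, in $O(\varepsilon^{-2}\log n)$ dimensions. Magen [9] extended it to areas of triangles and volumes of simplices. Magen and Zouzias [10] then proved that a Gaussian projection onto $O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$ dimensions changes the volume of every set of $s\le k$ points by a factor within $(1\pm\varepsilon)^{s-1}$.

The parameter $k$ plays two roles in their theorem. It bounds the dimension of the volume being measured, and it bounds the number of points taking part. We ask whether the second restriction is needed. A set of any cardinality has a canonical $j$-dimensional size, the *intrinsic volume* $V_j$ of its convex hull. Up to normalization, this is the average volume of the $j$-dimensional shadows of the hull. It is the usual volume when the hull has dimension $j$, and half the surface area when it has dimension $j+1$. The quantity $V_1$ is proportional to the Gaussian width. Can one projection preserve $V_1,\dots,V_k$ for *every* subset?

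We answer this for a larger class of objects. Given a point set $P$, call a polytope a *$P$-polytope* if each of its edges is parallel to a difference of two points of $P$. Convex hulls of subsets of $P$ are examples, as are all Minkowski sums of their dilates. Write $V(K_1,\dots,K_j)$ for the mixed intrinsic volume, that is, the polarization of $V_j$. Thus $V(K,\dots,K)=V_j(K)$.

**Theorem 1 (Main theorem).** *There is an absolute constant $C_0$ such that the following holds. Let $P\subset\mathbb R^N$ have $n\ge2$ points, let $0<\varepsilon\le1/2$, and let $d\ge k+C_0\varepsilon^{-2}\log n$. Let $f=G/\sqrt d$, where $G$ is a $d\times N$ Gaussian matrix, and put*
$$\beta_j=\prod_{i=0}^{j-1}\Big(1-\frac id\Big)^{1/(2j)}.$$
*With probability at least $1-1/n$, for all $1\le j\le k$ and all nonempty $S\subseteq P$,*
$$(1-\varepsilon)\,\beta_j\,V_j(\operatorname{conv}S)^{1/j}\le V_j(\operatorname{conv}f(S))^{1/j}\le(1+\varepsilon)\,\beta_j\,V_j(\operatorname{conv}S)^{1/j}.$$
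*On the same event, the same inequalities relate $V(fK_1,\dots,fK_j)$ to $V(K_1,\dots,K_j)$ for all $P$-polytopes $K_1,\dots,K_j$.*

Since $1-j/d\le\beta_j\le1$, the factors $\beta_j$ can be dropped when $d\ge k/\varepsilon$, at the price of doubling $\varepsilon$. So the dimension used in [10] already serves all subsets, and the theorem of [10] is the case $|S|=j+1$.

The dimension in Theorem 1 is optimal up to a constant factor when $k<n$ and $\varepsilon\ge n^{-0.49}$. This remains so if nonlinear maps and arbitrary positive constants $\beta_j$ are allowed. Indeed, $V_k$ vanishes in fewer than $k$ dimensions, and Larsen and Nelson [8] showed that distances alone can require $\Omega(\varepsilon^{-2}\log n)$ dimensions in this range. For distances and smaller $\varepsilon$, see Jain [6].

For $j=1$ the statement about subsets is known. The Sudakov–Fernique inequality [5] shows that any map which preserves distances within $1\pm\varepsilon$ preserves all Gaussian widths within $1\pm\varepsilon$. The corresponding implication for volumes is false, as we show in the Appendix.

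**Proposition 1.** *Let $0<\delta<1$. For every sufficiently large $j$ there are a finite set $P$ and a map on $P$ that changes $\operatorname{vol}_{s-1}(\operatorname{conv}S)^{1/(s-1)}$ by a factor of at most $\big(\frac{1+\delta}{1-\delta}\big)^3$, in either direction, for every subset $S$ of size $s\ge2$, and yet multiplies $V_j(\operatorname{conv}P)^{1/j}$ by at least $1+\sqrt\delta$.*

A direct union bound does not give Theorem 1 either. The failure probability for one $j$-simplex is about $e^{-\varepsilon^2jd}$, which is far too large for $2^n$ subsets. It is true that $V_j$ is a sum of volumes of $j$-faces weighted by their external angles. But a projection does not preserve these angles, and it may send a face into the interior of the image.

Our proof never estimates an angle. We deform the identity continuously into the projection. Along the way the changes of the angles cancel, so the logarithm of $V_j$ moves at a weighted average of the corresponding speeds of the faces. There are few enough face directions for a union bound. Near the end of the deformation the map becomes singular and the speeds are hard to control. We cross that last stretch in one jump, using the following inequality.

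**Claim.** *A linear contraction that keeps at least a fraction $\alpha$ of the volume of every $j$-face of a polytope keeps at least a fraction $\alpha^2$ of its $j$-th intrinsic volume.*

Several ingredients come from elsewhere. The cancellation is a formula of Schläfli type, as in Cheeger, Müller and Schrader [2]. We derive it from the fact that face volumes form a balanced weight on the normal fan (see McMullen [12]). This makes the weighted fan a stationary varifold in the sense of Allard [1]. The first step in the proof of the Claim adapts a computation of Colding and Minicozzi [3] on Gaussian areas. The law of the volume of a projected simplex is taken from [10].

Among related works, Zouzias [20] bounds the distortion of simplices when $d$ is below $\log n$. Paouris, Pivovarov and Valettas [16, 17] prove concentration for intrinsic volumes of random images of one symmetric convex body, in terms of parameters of that body. Mourtada [15] characterizes intrinsic volumes of symmetric bodies up to universal constants, through covering numbers and local widths. Makarychev, Makarychev and Razenshteyn [11] preserve a different exponentially large family of quantities, the costs of all clusterings. To our knowledge, no result like Theorem 1 was known for any $j\ge2$.

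## 2 Notation and Preliminaries

The letters $C,c$ denote positive absolute constants, and $\|\zeta\|_p=(\mathbb E|\zeta|^p)^{1/p}$. A *Gaussian matrix* has independent standard normal entries. For a matrix $B$ and a subspace $L$, let $B_L$ be the compression of $B$ to $L$. A linear map $T$ multiplies volumes in $L$ by
$$J_L(T)=\det\big((T^tT)_L\big)^{1/2}.$$
If $G$ is Gaussian with $d$ rows and $\dim L=j\le d$, then by [10, Lemma 3]
$$J_L(G)^2\sim\prod_{q=d-j+1}^{d}\chi_q^2,\tag{1}$$
with independent factors.

We use standard facts about polytopes from [19]. Fix $j\ge1$. A *tuple* is a sequence $\mathbf K=(K_1,\dots,K_j)$ of polytopes in $\mathbb R^N$. For $\lambda_i>0$ put $K_\lambda=\sum_i\lambda_iK_i$. Then $V_j(K_\lambda)$ is a homogeneous polynomial of degree $j$, and $V(\mathbf K)$ is $1/j!$ times its coefficient of $\lambda_1\cdots\lambda_j$. It does not depend on the ambient space, so we assume $N>j$. The number $V(T\mathbf K)$ depends only on $T^tT$, and it is continuous and homogeneous of degree $j$ in $T$.

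The *faces* of $\mathbf K$ are those of $K=K_1+\dots+K_j$, including $K$ itself. Sums over $F$ will run over the $j$-faces. Let $L_F$ be the linear space parallel to $F$, and let $\mathcal N_F\subseteq L_F^\perp$ be the normal cone of $F$. The external angle is
$$\gamma(F)=\int_{\mathcal N_F}e^{-\pi|x|^2}dx>0.$$
Integrals over a cone are taken with respect to Lebesgue measure on its span.

All the polytopes $K_\lambda$ have the same normal fan, so $F$ corresponds to a parallel face $F_\lambda$ of $K_\lambda$. Let $w(F)\ge0$ be $1/j!$ times the coefficient of $\lambda_1\cdots\lambda_j$ in $\operatorname{vol}_j(F_\lambda)$. For a $(j+1)$-face $Q\supset F$, let $\nu_{F,Q}\in L_Q$ be the outer unit normal of $Q$ at $F$. Then
$$V(\mathbf K)=\sum_F\gamma(F)w(F),\qquad\quad\sum_{F\subset Q}w(F)\,\nu_{F,Q}=0\quad\text{for every }Q.\tag{2}$$
Both identities follow by taking coefficients, in the face formula for $V_j(K_\lambda)$ and in Minkowski's relation for the facets of $Q_\lambda$.

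An invertible $T$ satisfies $w(TF)=J_{L_F}(T)w(F)$. By (2) and continuity, $V(\mathbf K)=0$ therefore implies $V(T\mathbf K)=0$ for every $T$.

Let $\mathcal L$ be a finite family of $j$-dimensional subspaces. We call $\mathbf K$ an *$\mathcal L$-tuple* if $L_F\in\mathcal L$ for all its $j$-faces.

If $\mathbf K$ is an $\mathcal L$-tuple and $T$ is injective on each member of $\mathcal L$, then $T\mathbf K$ is a $T\mathcal L$-tuple. To see this, write a $j$-face $F'$ of $TK$ as the image of a face $Q$ of $K$. Pick $y\in F'$ outside the images of the faces of dimension less than $j$. Let $F$ be the face whose relative interior contains a given vertex of $Q\cap T^{-1}y$. Then $T$ is injective on $L_F$ and $y\in TF\subseteq F'$. Hence $\dim F=j$ and $L_{F'}=TL_F$.

## 3 The Faces of a Polytope Control Its Distortion

Everything in this section is deterministic. We begin with an integration by parts on the normal fan. For a vector field $\xi$ on $\mathbb R^N$, put $\operatorname{div}_F\xi=\operatorname{tr}\big((D\xi)_{L_F^\perp}\big)$.

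**Lemma 1.** *If $\xi$ is smooth and decays rapidly together with its derivative, then*
$$\sum_Fw(F)\int_{\mathcal N_F}\operatorname{div}_F\xi=0.$$

*Proof.* The facets of $\mathcal N_F$ are the cones $\mathcal N_Q$, where $Q\supset F$ is a $(j+1)$-face. The inner unit normal of $\mathcal N_F$ along $\mathcal N_Q$ is $\nu_{F,Q}$. The divergence theorem in $L_F^\perp$ gives
$$\int_{\mathcal N_F}\operatorname{div}_F\xi=-\sum_{Q\supset F}\int_{\mathcal N_Q}\langle\xi,\nu_{F,Q}\rangle.$$
Multiply by $w(F)$ and sum. The terms belonging to each $Q$ cancel by (2). □

For a positive definite $B$, define the Gaussian density
$$\phi_B(x)=(\det B)^{-1/2}e^{-\pi\langle B^{-1}x,x\rangle}.$$
Note that $\phi_B*\phi_{B'}=\phi_{B+B'}$. Let $T=B^{1/2}$. Then $\mathcal N_{TF}=T^{-1}\mathcal N_F$, and Jacobi's identity for complementary minors gives $\det\big((B^{-1})_{L^\perp}\big)=\det B_L/\det B$. A change of variables now shows that, for every $y\in\mathbb R^N$,
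$$w(TF)\int_{\mathcal N_{TF}}e^{-\pi|x-T^{-1}y|^2}dx=w(F)\det(B_{L_F})\int_{\mathcal N_F}\phi_B(x-y)\,dx.\tag{3}$$

The next lemma says that, to first order, the angles may be treated as constants.

**Lemma 2.** *For every symmetric matrix $H$,*
$$\frac{d}{dh}\Big|_{h=0}V\big((I+hH)^{1/2}\mathbf K\big)=\frac12\sum_F\gamma(F)w(F)\operatorname{tr}H_{L_F}.$$

*Proof.* Sum (3) over $F$ with $y=0$ and $B=I+hH$. The derivative at $h=0$ is
$$\sum_Fw(F)\int_{\mathcal N_F}\Big(\operatorname{tr}H_{L_F}-\tfrac12\operatorname{tr}H+\pi\langle Hx,x\rangle\Big)e^{-\pi|x|^2}dx.$$
Take $\xi(x)=e^{-\pi|x|^2}Hx$. For $x\in L_F^\perp$,
$$\operatorname{div}_F\xi=\big(\operatorname{tr}H-\operatorname{tr}H_{L_F}-2\pi\langle Hx,x\rangle\big)e^{-\pi|x|^2}.$$
So the integrand equals $\frac12\operatorname{tr}(H_{L_F})e^{-\pi|x|^2}-\frac12\operatorname{div}_F\xi$, and Lemma 1 finishes the proof. □

We now prove the Claim, in a stronger form.

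**Lemma 3.** *If $T$ has operator norm at most $1$, then*
$$V(T\mathbf K)\ge\sum_F\gamma(F)\,w(F)\,J_{L_F}(T)^2.$$

*Proof.* We first show that, for every tuple and every $y\in\mathbb R^N$,
$$\sum_Fw(F)\int_{\mathcal N_F}e^{-\pi|x-y|^2}dx\le V(\mathbf K).\tag{4}$$
Put $\rho_t(x)=e^{-\pi|x-ty|^2}$, and let $y_F$ be the orthogonal projection of $y$ onto $L_F$. For $x\in L_F^\perp$,
$$\partial_t\rho_t=2\pi\langle x-ty,y\rangle\rho_t=-\operatorname{div}_F(\rho_ty)-2\pi t|y_F|^2\rho_t.$$
By Lemma 1, the quantity $\sum_Fw(F)\int_{\mathcal N_F}\rho_t$ is nonincreasing for $t\ge0$. Comparing $t=1$ with $t=0$ gives (4).

Both sides of the lemma depend continuously on $B=T^tT$ alone. We may therefore assume that $T=B^{1/2}$, with $B$ and $I-B$ positive definite. Apply (4) to the tuple $T\mathbf K$ and the point $T^{-1}y$. By (3),
$$V(T\mathbf K)\ge\sum_Fw(F)\,J_{L_F}(T)^2\int_{\mathcal N_F}\phi_B(x-y)\,dx.$$
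Average over $y$ with density $\phi_{I-B}$. This replaces $\phi_B(x-y)$ by $\phi_I(x)=e^{-\pi|x|^2}$, so the integral becomes $\gamma(F)$. □

In particular, an $\mathcal L$-tuple with $V(\mathbf K)>0$ has $V(T\mathbf K)>0$ whenever $T$ is injective on each member of $\mathcal L$.

Combining the last two lemmas gives a bound on the distortion that does not depend on the tuple. For a linear map $T$ and $u\ge0$, put
$$\psi_L(u)=\tfrac12\log\det\big((T^tT)_L+uI\big).\tag{5}$$

**Lemma 4.** *Let $T$ be injective on each member of $\mathcal L$. Let $\psi:[0,\infty)\to\mathbb R$ be nondecreasing and continuously differentiable on $(0,\infty)$, with $\psi(u)-\frac j2\log u\to0$ as $u\to\infty$. For $u_0>0$ put*
$$Z=\int_{u_0}^\infty\max_{L\in\mathcal L}|\psi_L'(u)-\psi'(u)|\,du,\qquad Y=\max_{L\in\mathcal L}|\psi_L(0)-\psi(0)|,\qquad g=\psi(u_0)-\psi(0).$$
*Then every $\mathcal L$-tuple with $V(\mathbf K)>0$ satisfies*
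$$\Big|\log\frac{V(T\mathbf K)}{V(\mathbf K)}-\psi(0)\Big|\le3Z+2Y+g.$$

*Proof.* Let $T_u=(T^tT+uI)^{1/2}$, so that $\psi_L(u)=\log J_L(T_u)$. Put $\Psi(u)=\log\big(V(T_u\mathbf K)/V(\mathbf K)\big)$. We must estimate $\Psi(0)$.

For $u>0$, apply Lemma 2 to $T_u\mathbf K$ with $H=T_u^{-2}$. We have $(I+hH)^{1/2}T_u=T_{u+h}$, and hence $\frac12\operatorname{tr}H_{T_uL}=\psi_L'(u)$. It follows that $\Psi'(u)$ is a convex combination of the numbers $\psi_L'(u)$, $L\in\mathcal L$.

By homogeneity and continuity, $\Psi$ and each $\psi_L$ differ from $\frac j2\log u$ by $o(1)$ as $u\to\infty$. Integrating from $u_0$ to infinity gives
$$|\Psi(u_0)-\psi(u_0)|\le Z,\qquad|\psi_L(u_0)-\psi(u_0)|\le Z.$$
Since $\Psi'\ge0$, we get $\Psi(0)\le\Psi(u_0)\le\psi(0)+g+Z$.

For the other direction, apply Lemma 3 to the tuple $T_{u_0}\mathbf K$ and the contraction $T_0T_{u_0}^{-1}$. This map multiplies volumes in $T_{u_0}L$ by $e^{\psi_L(0)-\psi_L(u_0)}\ge e^{-(Z+Y+g)}$. Therefore
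$$\Psi(0)\ge\Psi(u_0)-2(Z+Y+g)\ge\psi(0)-3Z-2Y-g.\qquad\square$$

## 4 Extension to Random Projections

What matters when a $j$-face is projected to $\mathbb R^d$ is the room left over, which we measure by $m=d-j+1$. We first study a projection that halves this room. A Gaussian matrix will then be treated as a chain of such projections.

Fix $m\ge3$ and put
$$d=j+m-1,\qquad D=j+2m-1,\qquad r=\min\{j,m\}.$$
Let $\Pi:\mathbb R^D\to\mathbb R^d$ delete the last $m$ coordinates, and define $\psi_L$ by (5) with $T=\sqrt{D/m}\,\Pi$. Let $\psi=\mathbb E\psi_L$, where $L$ is a uniformly random $j$-dimensional subspace of $\mathbb R^D$. The value $\psi(0)$ is finite by the proof of part (a) below. Bounded convergence shows that $\psi'=\mathbb E\psi_L'$ on $(0,\infty)$ and that $\psi$ meets the conditions of Lemma 4.

**Lemma 5.** *For a uniformly random $L$, all $p\ge1$ and all $u>0$:*

*(a)* $\ \|\psi_L(0)-\psi(0)\|_p\le C\big(\sqrt{rp/m}+p/m\big)$;

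*(b)* $\ \psi(u)-\psi(0)\le2ru$;

*(c)* $\ \|\psi_L'(u)-\psi'(u)\|_p\le C\sqrt{rp/m}\,\min\{1,u^{-3/2}\}+C\,(p/m)\,u^{-2}$.

*Proof.* Realize $L$ as the column space of a $D\times j$ Gaussian matrix $X$. Let $X_1$ consist of its first $d$ rows and $X_2$ of its last $m$ rows.

(a) We have $\det(X_1^tX_1)=J_L(\Pi)^2\det(X^tX)$, and $L$ is independent of $X^tX$. Write $\ell_q(\theta)=\log\mathbb E(\chi_q^2)^\theta$. By (1), for $\theta>-m/2$,
$$\Lambda(\theta):=\log\mathbb E\,J_L(\Pi)^{2\theta}=\sum_{q=m}^d\ell_q(\theta)-\sum_{q=2m}^D\ell_q(\theta).$$
After cancellation, $r$ terms of the first sum remain. For $q\ge m$ and $|\theta|\le m/4$,
$$0\le\ell_q''(\theta)=\sum_{i\ge0}(q/2+\theta+i)^{-2}\le\frac4m+\frac{16}{m^2}\le\frac{10}m.$$
Thus $\Lambda''\le10r/m$ on this interval. There the centred variable $\zeta=2(\psi_L(0)-\psi(0))$ satisfies $\mathbb Ee^{\theta\zeta}\le e^{5r\theta^2/m}$. Now use $|\zeta|^p\le(p/\theta)^p(e^{\theta\zeta}+e^{-\theta\zeta})$ with $\theta=\min\{m/4,\sqrt{pm/r}\}$.

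(b) Put $A=(T^tT)_L$. Then $\psi_L(u)-\psi_L(0)\le\frac u2\operatorname{tr}A^{-1}$, and
$$\operatorname{tr}A^{-1}=\frac mD\operatorname{tr}\Big((X_1^tX_1)^{-1}(X_1^tX_1+X_2^tX_2)\Big).$$
A diagonal entry of $(X_1^tX_1)^{-1}$ is the inverse squared distance of one column of $X_1$ from the span of the others. It has the law of $1/\chi_m^2$, with mean $1/(m-2)$. Hence
$$\mathbb E\operatorname{tr}A^{-1}=\frac{mj}D\Big(1+\frac m{m-2}\Big)\le4r.$$

(c) Let $s_1\le\dots\le s_j$ be the singular values of $T$ restricted to $L$. Since $\dim(L\cap\mathbb R^d)\ge j-m$, we have $s_i=\sqrt{D/m}$ for $i>r$. Put $s=(s_1,\dots,s_r)$.

We may write $L=UL_0$ with $L_0$ fixed and $U$ uniform in $SO(D)$. The ordered singular values of a matrix are a $1$-Lipschitz function of it, from the Frobenius norm to the Euclidean norm [14]. So $s$ is $\sqrt{D/m}$-Lipschitz in $U$. By Lemma 7 in the Appendix, every $1$-Lipschitz function $h$ satisfies
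$$\|h(s)-a\|_p\le C\sqrt{p/m},\tag{6}$$
where $a$ is the mean or a median of $h(s)$.

Next we show that $\Pr[s_1\ge2c]\ge2/3$ for an absolute constant $c\le1$. The number $\sqrt{m/D}\,s_1$ is the sine of the smallest angle between $L$ and $\ker\Pi$. Its law is unchanged if we fix $L$ to be a coordinate subspace and replace $\ker\Pi$ by the column space of a $D\times m$ Gaussian matrix $W$. The sine is then at least $s_{\min}(W')/s_{\max}(W)$, where $W'$ consists of $D-j=2m-1$ fixed rows of $W$.

By Lemma 8 with $t=2$, we have $s_{\max}(W)\le4\sqrt D$ with probability at least $5/6$. For $m\ge100$, the same lemma gives $s_{\min}(W')\ge\sqrt m/5$ with probability at least $5/6$. For the finitely many smaller $m$ this holds with a smaller constant, because $s_{\min}(W')>0$ almost surely. This proves the assertion about $s_1$.

Consequently the $1$-Lipschitz function $R=\big(\sum_{i\le r}(2c-s_i)_+^2\big)^{1/2}$ has median $0$. By (6), $\|R^2\|_p=\|R\|_{2p}^2\le Cp/m$. Now write
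$$2\psi_L'(u)=\sum_{i=1}^j\frac1{s_i^2+u}=\frac{j-r}{D/m+u}+\sum_{i\le r}\frac1{\max\{s_i,c\}^2+u}+\omega.$$
The first term on the right is deterministic. The second is a Lipschitz function of $s$ with constant $C\sqrt r\min\{1,u^{-3/2}\}$, so (6) applies to it. Only indices with $s_i<c$ contribute to $\omega$. There are at most $R^2/c^2$ of them, and each contributes at most $c^2/u^2$. Hence $0\le\omega\le R^2/u^2$, and (c) follows. □

**Lemma 6.** *Let $\mathcal L=\{L_1,\dots,L_M\}$ consist of uniformly distributed $j$-dimensional subspaces of $\mathbb R^D$, with any joint law, and let $p\ge\max\{1,\log M\}$. There is a random variable $\Xi$ with*
$$\|\Xi\|_p\le C\big(\sqrt{rp/m}+p/m\big)$$
*such that, almost surely, every $\mathcal L$-tuple with $V(\mathbf K)>0$ satisfies*
$$\Big|\log\frac{V(\Pi\mathbf K)}{V(\mathbf K)}-\mathbb E\log J_{L_1}(\Pi)\Big|\le\Xi.$$

*Proof.* The left side is unchanged when $\Pi$ is replaced by its multiple $T$. Apply Lemma 4 with $u_0=\sqrt{p/(rm)}$, and let $\Xi=3Z+2Y+g$.

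For any $M$ random variables,
$$\big\|\max_i|\zeta_i|\big\|_p\le M^{1/p}\max_i\|\zeta_i\|_p\le e\max_i\|\zeta_i\|_p.$$
So Lemma 5(a) bounds $\|Y\|_p$ as required. Part (b) gives $g\le2\sqrt{rp/m}$. Part (c) and Minkowski's integral inequality give
$$\|Z\|_p\le C\sqrt{rp/m}+\frac{Cp}{mu_0}=2C\sqrt{rp/m}.\qquad\square$$

Chaining these steps yields our general result. It has no restriction on the number of vertices or the dimension of the polytopes.

**Theorem 2.** *Let $1\le j\le d-2$ and $m=d-j+1$. Let $\mathcal L$ be a family of $M$ subspaces of $\mathbb R^N$ of dimension $j$, and let $p\ge\max\{1,\log M\}$. Let $G$ be a $d\times N$ Gaussian matrix, and put $b=\frac12\sum_{q=m}^d\mathbb E\log\chi_q^2$. With probability at least $1-e^{-p}$, every $\mathcal L$-tuple with $V(\mathbf K)>0$ satisfies*
$$\Big|\log\frac{V(G\mathbf K)}{V(\mathbf K)}-b\Big|\le C\Big(\sqrt p\,\log\big(1+\sqrt{j/m}\big)+\frac pm\Big).\tag{7}$$

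*Proof.* Extend $G$ by infinitely many independent Gaussian rows. For $i\ge0$ put $m_i=2^im$ and $d_i=j+m_i-1$, and let $G_i$ consist of the first $d_i$ rows. Then $G_0=G$ and $G_i=\Pi_iG_{i+1}$, where $\Pi_i$ is the projection studied above with parameter $m_i$. Almost surely each $G_i$ is injective on each member of $\mathcal L$.

By (1), the number $b_i=\mathbb E\log J_L(G_i)$ does not depend on $L$, and $b_0=b$. Define
$$\Delta_i(\mathbf K)=\log\frac{V(G_i\mathbf K)}{V(\mathbf K)}-b_i.$$
Each subspace $G_{i+1}L$ is uniformly distributed, and $\mathbb E\log J_{G_{i+1}L}(\Pi_i)=b_i-b_{i+1}$. Moreover $G_{i+1}\mathbf K$ is a $G_{i+1}\mathcal L$-tuple with $V(G_{i+1}\mathbf K)>0$. Lemma 6 therefore provides variables $\Xi_i$ such that $|\Delta_i(\mathbf K)-\Delta_{i+1}(\mathbf K)|\le\Xi_i$ for all $\mathbf K$ at once.

By the law of large numbers, $G_i^tG_i/d_i\to I$ almost surely. Also $b_i-\frac j2\log d_i\to0$, by (8) in the Appendix. On this event $\Delta_i(\mathbf K)\to0$ for every $\mathbf K$, so $|\Delta_0(\mathbf K)|\le\sum_i\Xi_i$. Finally,
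$$\Big\|\sum_i\Xi_i\Big\|_p\le C\sum_{i\ge0}\Big(\sqrt{p\min\{1,j/m_i\}}+\frac p{m_i}\Big)\le C'\Big(\sqrt p\,\log\big(1+\sqrt{j/m}\big)+\frac pm\Big).$$
For the last step, note that there are $\lceil\log_2(j/m)\rceil$ indices with $m_i<j$ if $j>m$, and none otherwise. The remaining terms decay geometrically. By Markov's inequality, $\sum_i\Xi_i$ exceeds $e$ times its $p$-norm with probability at most $e^{-p}$. □

## 5 Proof of the Main Theorem

*Proof (of Theorem 1).* Since $f$ is linear and $\operatorname{conv}S$ is a $P$-polytope, it suffices to prove the statement about tuples. Tuples with $V(\mathbf K)=0$ satisfy it trivially.

Fix $j\le k$, and let $\mathcal L_j$ be the family of $j$-dimensional subspaces spanned by differences of points of $P$. Then $|\mathcal L_j|\le n^{2j}$. Every edge of a Minkowski sum is parallel to an edge of a summand, and $L_F$ is spanned by the edge directions of $F$. So every tuple of $j$ $P$-polytopes is an $\mathcal L_j$-tuple.

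For $C_0$ large we have $m=d-j+1\ge C_0\varepsilon^{-2}\log n\ge3$. Apply Theorem 2 with $p=2j\log n$. By (8),
$$\Big|b-\frac j2\log d-j\log\beta_j\Big|\le\frac jm.$$
Divide (7) by $j$ and use $\log(1+x)\le x$. With probability at least $1-n^{-2j}$, all the tuples in question satisfy
$$\Big|\frac1j\log\frac{V(f\mathbf K)}{V(\mathbf K)}-\log\beta_j\Big|\le C\Big(\sqrt{\frac{2\log n}m}+\frac{2\log n}m\Big)+\frac1m\le\frac\varepsilon2,$$
provided that $C_0$ is large enough. Both $e^{\varepsilon/2}$ and $e^{-\varepsilon/2}$ lie in $[1-\varepsilon,1+\varepsilon]$. The total failure probability is at most $\sum_{j\ge1}n^{-2j}=1/(n^2-1)\le1/n$. □

**Remark.** The same substitution in (7) gives two further results.

- If only one index $j\ge C\varepsilon^{-2}\log^2(1/\varepsilon)\log n$ is of interest, then $d=j+O(\varepsilon^{-1}\log n)$ dimensions suffice.
- For any $d\ge4$ and all $j\le d/2$, the quantity $V_j^{1/j}$ of every subset changes by a factor of at most $Cn^{C/d}$. For simplices, Zouzias [20] obtained the explicit exponent $2/d$, with an additional logarithmic factor.

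## 6 Discussion

The cost of preserving volumes is set by the dimension of the volume and by the number of face directions. The number of points in a subset plays no part. Three questions remain.

First, for a single simplex the logarithm of the volume ratio has standard deviation of order $\sqrt{\log(1+j/m)}$, by (1). This matches the coefficient of $\sqrt p$ in (7) when $j=O(m)$. For much larger $j$ there is a gap of $\sqrt{\log(j/m)}$. It does not affect Theorem 1, and it may be real, since a polytope might rely on different faces at different steps of the chain.

Second, for $j=1$ the Sudakov–Fernique inequality suggests that the exponent $2$ in the Claim is wasteful. We do not know the best exponent for general $j$.

Third, Section 3 applies to every linear map, and rotation invariance enters only in Section 4. It would be useful to find sparse or explicit matrices for which the three error terms of Lemma 4 are small.

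## Appendix

### Concentration Bounds

**Lemma 7 ([13, Chapter 5]).** *Let $U$ be uniform in $SO(D)$, $D\ge3$, and let $h$ be $1$-Lipschitz in the Frobenius norm. Then $\Pr[|h(U)-\mathbb Eh(U)|\ge t]\le2e^{-cDt^2}$ for $t>0$. Consequently $\|h(U)-a\|_p\le C\sqrt{p/D}$ for all $p\ge1$, where $a$ is the mean or a median of $h(U)$.*

**Lemma 8 ([4, Theorem II.13]).** *Let $W$ be a $q\times m$ Gaussian matrix with $q\ge m$, and let $t>0$. Each of the events $s_{\max}(W)>\sqrt q+\sqrt m+t$ and $s_{\min}(W)<\sqrt q-\sqrt m-t$ has probability at most $e^{-t^2/2}$.*

We also use the identity $\mathbb E(\chi_q^2)^\theta=2^\theta\,\Gamma(q/2+\theta)/\Gamma(q/2)$. Together with $\log x-1/x\le\Gamma'(x)/\Gamma(x)\le\log x$, it gives
$$\log q-2/q\le\mathbb E\log\chi_q^2\le\log q.\tag{8}$$

### Proof of Proposition 1

Let $\Delta=\operatorname{conv}\{e_0,\dots,e_j\}\subset\mathbb R^{j+1}$ and $P_t=\{e_a+te_b:0\le a,b\le j\}$. Take $P=P_\delta$ and the map $e_a+\delta e_b\mapsto e_a-\delta e_b$. Put $\kappa=(1+\delta)/(1-\delta)$.

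*The hull.* We have $\operatorname{conv}P_\delta=(1+\delta)\Delta$ and $\operatorname{conv}P_{-\delta}=\Delta+\delta(-\Delta)$. The classical formula for a simplex [18, 19] and the Cauchy–Schwarz inequality give
$$\frac{\operatorname{vol}_j(\Delta+\delta(-\Delta))}{\operatorname{vol}_j(\Delta)}=\sum_{i=0}^j\binom ji^2\delta^i\ge\frac{(1+\sqrt\delta)^{2j}}{j+1}.$$
So $V_j^{1/j}$ is multiplied by at least $(j+1)^{-1/j}\big(1+\frac{2\sqrt\delta}{1+\delta}\big)$. This exceeds $1+\sqrt\delta$ for large $j$.

*The simplices.* Consider an $s\times s$ matrix in which every column is a sum of at most two terms of the form $\pm t^ie_a$, with $i\in\mathbb Z$. We claim that its determinant is a product of $s$ factors, each a sum of at most two signed powers of $t$.

If the first column occupies at most one row, expand along it. Otherwise its terms lie in rows $a\ne b$. Add a signed power of $t$ times row $a$ to row $b$ so as to cancel the second term, and then expand along the first column, which deletes row $a$. In the other columns, each term in row $a$ has been replaced by a term in row $b$. In both cases the remaining matrix has the same form, and the claim follows by induction.

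The absolute value of each factor changes by at most a factor $\kappa$ between $t=\delta$ and $t=-\delta$. So that of the determinant changes by at most $\kappa^s$.

Now fix $s\ge2$ index pairs $(a,b)$, and let $S_t$ be the corresponding points of $P_t$. By the Cauchy–Binet formula,
$$\big((s-1)!\operatorname{vol}_{s-1}(\operatorname{conv}S_t)\big)^2=\sum_{|I|=s-1}D_I(t)^2,$$
where $D_I(t)$ is the determinant whose columns list the coordinates in $I$ of each point, followed by a $1$. The coordinates of each point sum to $1+t$. Hence $(1+t)D_I(t)$ is the determinant obtained by replacing that last $1$ with the sum of the coordinates outside $I$. This matrix has the form treated above.

Thus each $|D_I|$, and with it the volume, changes by a factor of at most $\kappa^{s+1}\le\kappa^{3(s-1)}$. □
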